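# Covariance Correction through Pairwise Ranks: Strong Finite-Sample Error Control in a Single Resampling Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-corrected permutation tests recover the joint limit distribution of several statistics within one resampling loop. Since they permute all groups together, a comparison of two identically distributed groups has no finite-sample protection once a third group differs. Bonferroni-type adjustments of two-sample tests give this protection but ignore the dependence. Closed testing of all pairs needs one permutation test for every partition of the groups.

We show that both drawbacks can be avoided for pairwise comparisons. Using a small pilot subsample, we construct a single-loop, polynomial-time procedure whose probability of rejecting any pair of identically distributed groups is at most $\alpha$ in finite samples, whatever the other groups are. For means, its adjusted p-values are asymptotically equal to those of the heteroscedastic Tukey- or Dunnett-type test, uniformly over null hypotheses and alternatives. This holds for $k$ groups with sizes of order $n$ and variances bounded away from zero, if $\log^7(kn)=o(n)$ for bounded errors or $\log^{21}(kn)=o(n)$ for sub-exponential errors. For fixed $k$, under fixed distributions and contiguous alternatives, the equivalence extends to continuous statistics of asymptotically linear estimators with consistently estimated influence functions.

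## 1 Introduction

A studentized two-sample permutation test is exact if the two distributions coincide, and asymptotically valid if only the parameters coincide [5, 13]. When several pairs of groups are compared, one would like two corresponding properties of the family-wise error rate (FWER). First, pairs with equal distributions should be protected in finite samples, regardless of the other groups. Second, in large samples the procedure should use the true joint distribution of the statistics, also under heteroscedasticity.

Munko and Sattler [17] obtain the second property by transforming the vector of permutation statistics so that it has the right covariance matrix. This avoids the inner loop of prepivoting [6, 9]. Their finite-sample result, however, needs an invariance condition that is not implied by equality of only some of the distributions. Example 1 below shows that the FWER can then be arbitrarily close to one. Studentizing a two-sample test uses only the two samples concerned, whereas their correction mixes all groups. This suggests our question: *can the dependence be corrected pair by pair, so that both properties hold within one resampling loop?*

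Existing methods give partial answers. Bonferroni or Holm adjustments of two-sample permutation tests have the first property but not the second. Petrondas and Gabriel [18] obtain the first property by closed testing. Combining closure with prepivoting, as Chung and Romano [6] do for several endpoints, is the natural route to both. For all pairs among $k$ groups, it requires a separate permutation distribution for each of the $e^{(1+o(1))k\log k}$ partitions of the groups. The shortcuts in [7, 19, 22] rely on one resampling scheme that is valid for all intersection hypotheses, and permuting all groups is not such a scheme. Finally, Steel [20] and Dwass [8] rank each pair separately; see [15] for general scores. This gives the first property in one loop, but the resulting tests are not valid for equality of means when the distributions differ.

We answer the question affirmatively for pairwise comparisons. Pairs whose samples are well mixed are compared by a Steel–Dwass statistic, with scores chosen so that it imitates the statistic of interest. The other pairs keep their original statistic, which is bootstrapped. The random ranks and the bootstrap samples are generated from the same uniform variables, and this coupling produces the correct covariance. We prove:

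- finite-sample FWER control over all pairs with equal distributions, with no assumption on these distributions (Theorem 1);
- uniform asymptotic equivalence to the Gaussian multiple contrast test for means, under conditions on tails, variances and sample size ratios, with $\log k$ allowed to grow like a power of the group size (Theorem 2);
- the same equivalence for asymptotically linear estimators and fixed $k$, under fixed distributions and contiguous alternatives (Theorem 3).

To our knowledge, no polynomial-time procedure was known to have the first two of these properties. Several ingredients are classical. Estimating rank scores from a vanishing part of the sample goes back to Hájek [10]. We measure mixing by a scan statistic similar to that of [21], and account for its errors in the spirit of Berger and Boos [3].

Section 2 contains the procedure and the theorems, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in Appendix A.

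## 2 Methodology

### 2.1 Notation

**Testing problem.** We observe $k\ge2$ samples $X_{i1},\dots,X_{in_i}$ and put $n:=\min_i n_i\ge 2$. Except in Theorem 1, the observations are independent, and those of group $i$ have distribution function $F_i$. We take them to be real-valued. This loses no generality, since vectors and censored observations can be coded by a Borel injection into $\mathbb R$, which is used only for sorting. Ties are broken by independent uniform variables, attached once to each observation and regarded as part of the data.

Let $\mu_i=\mu(F_i)\in\mathbb R^d$, and let $\mathcal E$ be a set of $L\geq 1$ pairs $\ell=(i,j)$ with $i<j$. The hypotheses are
$$\mathcal H_{0,\ell}:\ \mu_i=\mu_j,\qquad \ell=(i,j)\in\mathcal E .$$

From any sample $x_1,\dots,x_s$ we compute an estimate $\widehat\mu$ and estimated influence values $\widehat\psi_1,\dots,\widehat\psi_s\in\mathbb R^d$ with sum zero. The *score function* of the sample is
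$$a(u):=\widehat\psi_t\quad\text{if $x_t$ is the $\lceil su\rceil$-th smallest observation},\qquad u\in(0,1].$$
We write $\Gamma(a):=\int_0^1a(u)a(u)'\,du$. For means, $\widehat\psi_t=x_t-\bar x$, so $a$ is the centered empirical quantile function and $\Gamma(a)$ is the empirical variance.

Let $\widehat\mu_i$, $\widehat a_i$ and $\widehat\Gamma_i:=\Gamma(\widehat a_i)$ be computed from the whole of sample $i$. The statistics of interest are
$$W_\ell:=w(\widehat\mu_i-\widehat\mu_j,\widehat\Sigma_\ell),\qquad \widehat\Sigma_\ell:=\widehat\Gamma_i/n_i+\widehat\Gamma_j/n_j .$$
Here $w$ is real-valued and measurable, with $w(cx,c^2\Sigma)=w(x,\Sigma)$ for $c>0$. Welch's statistic corresponds to $w(x,\Sigma)=|x|/\sqrt\Sigma$, with $w(x,0):=0$.

**The Gaussian test.** Given the data, let $Z_i\sim\mathcal N_d(0,\widehat\Gamma_i/n_i)$ be independent. For nonempty $I\subset\mathcal E$, put
$$q_I(t):=P\Big(\max_{\ell=(i,j)\in I}w(Z_i-Z_j,\widehat\Sigma_\ell)\ge t\ \Big|\ \text{data}\Big).$$
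The asymptotic multiple contrast test has the single-step and step-down adjusted p-values
$$q_\ell:=q_{\mathcal E}(W_\ell),\qquad q^{\rm sd}_\ell:=\max_{I\ni\ell}q_I\big(\max_{\ell'\in I}W_{\ell'}\big).$$
This is our benchmark. The corrections of [17] are designed to reproduce the same limit distribution.

**Permuting all groups.** The next example shows why a pairwise construction is needed.

**Example 1.** Compare group 1 with groups 2 and 3 by Welch's statistic. Let $n_1=s$ and $n_2=n_3=s^3$. Let groups 1 and 2 be Bernoulli$(s^{-2})$ and group 3 be Bernoulli$(1/2)$. As $s\to\infty$, group 1 contains only zeros with probability tending to one, and group 2 contains $s(1+o_P(1))$ ones. Hence $W_{(1,2)}/\sqrt s\to1$ in probability.

The pooled mean $\bar X$ tends to $1/4$. After a permutation of all observations, the three variance estimates $(\widehat\sigma_i^\pi)^2$ tend to $3/16$. The permuted global Wald statistic is therefore at most
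$$\sum_i n_i(\bar X_i^\pi-\bar X)^2/(\widehat\sigma_i^\pi)^2=O_P(1).$$
In Cases 1 and 2 of [17], the corrected vector has the form $Az$, where $AA'$ is the estimated covariance matrix of the original contrasts and $\|z\|^2$ is this Wald statistic. When its components are studentized by the original variance estimates, the Cauchy–Schwarz inequality bounds them by $\|z\|$. So the critical values are $O_P(1)$, and $\mathcal H_{0,(1,2)}$ is rejected with probability tending to one although $F_1=F_2$.

### 2.2 The pairwise correction

Fix an integer $1\le m<n$ and a threshold $\lambda>0$. The first $m$ observations of group $i$ form its *pilot sample*, and the other $\nu_i:=n_i-m$ form its *main sample*. For $\ell=(i,j)$, let $a_\ell$ be the score function of the $2m$ pooled pilot observations of groups $i$ and $j$.

**Rank statistics.** Put $M:=\nu_i+\nu_j$. Sorting $\nu_i$ values labelled $i$ together with $\nu_j$ values labelled $j$ gives a *label sequence* $\omega\in\{i,j\}^M$. Set $c_r:=1/\nu_i$ if $\omega_r=i$, and $c_r:=-1/\nu_j$ otherwise. Let $D_\omega:[0,1]\to\mathbb R$ be the linear interpolation of $D_\omega(r/M):=c_1+\dots+c_r$, so that $D_\omega(0)=D_\omega(1)=0$. The linear rank statistic with score function $a$ is
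$$S(\omega,a):=\int_0^1a\,dD_\omega .$$

We call $\omega$ *mixed* if
$$\Big|\sum_{r\in J}\big(\mathbb 1\{\omega_r=i\}-\nu_i/M\big)\Big|\le\lambda\sqrt{|J|}\tag{1}$$
for every dyadic interval $J=\{h2^s+1,\dots,(h+1)2^s\}\subset\{1,\dots,M\}$, where $h,s\ge0$ are integers. Otherwise we call it *separated*. Define
$$V_\ell(\omega):=\begin{cases}w\big(S(\omega,a_\ell),\ (\nu_i^{-1}+\nu_j^{-1})\Gamma(a_\ell)\big)&\text{if $\omega$ is mixed},\\ \infty&\text{if $\omega$ is separated}.\end{cases}$$
Let $\omega_\ell$ be the label sequence of the two main samples. Our test statistic is
$$T_\ell:=\begin{cases}V_\ell(\omega_\ell)&\text{if $\omega_\ell$ is mixed},\\ W_\ell&\text{if $\omega_\ell$ is separated}.\end{cases}$$

**Resampling.** For $b=1,\dots,B$, draw independent uniform variables $U^b_{it}$ on $(0,1)$, for $i\le k$ and $t\le\nu_i$. Their ranks form a random permutation of the main observations. Let $\omega^b_\ell$ be the label sequence of the uniforms of groups $i$ and $j$. The same uniforms give the groupwise bootstrap means
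$$Y_i^b:=\frac1{\nu_i}\sum_{t=1}^{\nu_i}\widehat a_i(U^b_{it}).$$
The resampled statistics are
$$T^b_\ell:=\begin{cases}\infty&\text{if $\omega^b_\ell$ is separated},\\ V_\ell(\omega_\ell^b)&\text{if $\omega^b_\ell$ and $\omega_\ell$ are mixed},\\ w\big(Y^b_i-Y^b_j,\ \widehat\Gamma_i/\nu_i+\widehat\Gamma_j/\nu_j\big)&\text{if $\omega^b_\ell$ is mixed and $\omega_\ell$ is separated}.\end{cases}\tag{2}$$
Thus $T_\ell$ and $T^b_\ell$ use only the data of the two groups in $\ell$. The proofs show that $S(\omega^b_\ell,a_\ell)$ is close to $Y^b_i-Y^b_j$ in the second line of (2). This is why the two kinds of resampled statistics have the correct joint distribution in the limit.

**Adjusted p-values.** Following [19, 22], put
$$p_I(t):=\frac{1+\#\{b:\max_{\ell\in I}T^b_\ell\ge t\}}{B+1},\qquad p_\ell:=p_{\mathcal E}(T_\ell),\qquad p^{\rm sd}_\ell:=\max_{I\ni\ell}p_I\big(\max_{\ell'\in I}T_{\ell'}\big).\tag{3}$$
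A hypothesis is rejected if its adjusted p-value is at most $\alpha\in(0,1)$. Since $p_I(t)$ increases in $I$ and decreases in $t$, we have $p^{\rm sd}_\ell\le p_\ell$ and
$$p^{\rm sd}_\ell=\max_{\ell':\,T_{\ell'}\ge T_\ell}p_{I(\ell')}(T_{\ell'}),\qquad I(\ell'):=\{\ell'':T_{\ell''}\le T_{\ell'}\}.\tag{4}$$
So only $L$ nested sets have to be evaluated. There are at most $2M$ dyadic intervals in (1). Once the scores are computed, each draw therefore costs one sort per group, together with $O(d(n_i+n_j))$ operations and one evaluation of $w$ per pair.

### 2.3 Setting 1: Finite samples

**Assumption 1 (Exchangeability within blocks).** The groups are partitioned into blocks, and the joint distribution of the data is invariant under all permutations of main observations within blocks.

The partition is unknown, and the procedure does not use it. For independent i.i.d. samples, Assumption 1 holds when groups with the same distribution form a block.

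**Theorem 1.** *Under Assumption 1, let $\mathcal T\subset\mathcal E$ be the set of pairs that lie within a block. The following hold for all $m$, $\lambda$ and $B$.*

*(a) We have $P(\exists\,\ell\in\mathcal T:\ p^{\rm sd}_\ell\le\alpha)\le\alpha$, and the same holds for $p_\ell$.*

*(b) Suppose that ties in (3) are broken by i.i.d. uniform variables, one for the data and one for each draw. Then (a) remains true. If $\mathcal T=\mathcal E$, both probabilities are at least*
$$\frac{\lfloor\alpha(B+1)\rfloor}{B+1}-8L\,e^{-2\lambda^2}\max_in_i .$$

For the asymptotic results we choose
$$m:=\lceil n^{5/7}\rceil,\qquad\lambda^2:=2\log(kn).\tag{5}$$
The subtracted term in (b) is then at most $4\max_in_i/(k^2n^4)$. So the guarantee in (a) does not come from leaving a noticeable part of the level unused.

### 2.4 Setting 2: Means of many groups

Here $\mu_i$ is the mean and $W_\ell$ is Welch's statistic. We let $n\to\infty$ and allow $k$, $\mathcal E$, $B$, the $n_i$ and the $F_i$ to depend on $n$.

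**Assumption 2.** There are constants $K,\tau\ge1$ such that the following hold for all $i$.

1. **Comparable sample sizes:** $n_i\le Kn$.
2. **Non-degeneracy:** $\sigma_i^2:=\operatorname{Var}(X_{i1})\ge1$.
3. **Tails and number of groups:** either
   - (a) $|X_{i1}-\mu_i|\le\tau$ almost surely in all groups and $\log^7(kn)=o(n)$, or
   - (b) $P(|X_{i1}-\mu_i|>x)\le2e^{-x/\tau}$ for all $x>0$ in all groups and $\log^{21}(kn)=o(n)$.
4. **Number of draws:** $B/\log k\to\infty$.

The procedure is scale invariant, so any positive lower bound on the variances will do. The constants need not be known.

**Theorem 2.** *Under Assumption 2 and with the choice (5),*
$$\max_{\ell\in\mathcal E}\big(|p_\ell-q_\ell|+|p^{\rm sd}_\ell-q^{\rm sd}_\ell|\big)\xrightarrow{P}0 .\tag{6}$$
*For both versions of the procedure, the probability of rejecting some pair with $\mu_i=\mu_j$ has limit superior at most $\alpha$. It tends to $\alpha$ if all hypotheses are true.*

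Since arbitrary sequences of distributions are allowed, the convergence is uniform over the class in Assumption 2. In particular, it covers pairs for which the decision between mixed and separated stays random in the limit. The preliminary check (1) thus leaves no range of distributions in this class where level or power is lost asymptotically.

### 2.5 Setting 3: General parameters

**Assumption 3.** Let $k$, $\mathcal E$ and $F_1,\dots,F_k$ be fixed. Let $n\to\infty$, $B\to\infty$ and $n_i/n\to\kappa_i<\infty$.

1. **Asymptotic linearity:** For each $F\in\{F_1,\dots,F_k\}$ there is a centered $\psi_F\in L^2(F;\mathbb R^d)$ such that, for i.i.d. samples of size $s\to\infty$ from $F$,
$$\widehat\mu=\mu(F)+\frac1s\sum_{t=1}^s\psi_F(X_t)+o_P(s^{-1/2}),\qquad \frac1s\sum_{t=1}^s\|\widehat\psi_t-\psi_F(X_t)\|^2\xrightarrow{P}0 .$$
2. **Continuity:** Put $\Gamma_i:=\operatorname{Cov}(\psi_{F_i}(X_{i1}))$ and $\Sigma_\ell:=\Gamma_i/\kappa_i+\Gamma_j/\kappa_j$. For each $\ell$, the function $w$ is continuous at $(x,\Sigma_\ell)$ for all $x$, and $w(Z,\Sigma_\ell)$ has no atoms for $Z\sim\mathcal N_d(0,\Sigma_\ell)$.

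**Theorem 3.** *Under Assumption 3 and with the choice (5), all conclusions of Theorem 2 hold. Moreover, (6) holds under every contiguous sequence of data distributions.*

**Remark 1 (Combination with other tests).** Suppose that the assumptions of [17] hold as well. The maximum-based p-values of their corrected test then also equal $q_\ell+o_P(1)$, because its resampling distribution has the same limit. One may report the larger of their p-value and $p_\ell$. The result satisfies Theorem 1(a) and differs from their p-value by $o_P(1)$.

## 3 Examples

### 3.1 Univariate ANOVA

Tukey- and Dunnett-type comparisons correspond to the complete graph and the star as $\mathcal E$. For fixed $k$, Theorem 3 only needs positive finite variances. Theorem 2 covers, for example, proportions bounded away from 0 and 1, and normal samples with arbitrary means and variances in a compact subset of $(0,\infty)$.

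The gain over Bonferroni's adjustment persists for many groups. Consider all pairs in the balanced homoscedastic Gaussian limit model with equal means. The usual expansion of normal extremes gives
$$\max_\ell W_\ell^2=4\log k-2\log\log k+O_P(1).$$
The squared Bonferroni threshold is $4\log k-\log\log k+O(1)$. Its FWER therefore tends to zero, whereas the FWER in Theorem 2 tends to $\alpha$.

### 3.2 Multivariate ANOVA

For mean vectors with finite second moments, the centered observations satisfy Assumption 3.1. Assumption 3.2 holds for the Wald-type function $x'\Sigma^+x$ if every $\Sigma_\ell$ is invertible. It holds for the ANOVA-type function $x'x/\operatorname{tr}\Sigma$ if every $\Sigma_\ell\ne0$. Theorem 1 protects all pairs with equal multivariate distributions.

### 3.3 Comparison of restricted mean survival times

Let $(X,\delta)$ be an independently right-censored observation with continuous cumulative hazard $A$. Fix a horizon $t_0$ with $P(X\ge t_0)>0$. The area under the Kaplan–Meier curve on $[0,t_0]$ is asymptotically linear [1], with
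$$\psi(x,\delta)=\int_0^{x\wedge t_0}h\,dA-\delta\,\mathbb 1\{x\le t_0\}h(x),\qquad h(t):=\frac{\int_t^{t_0}e^{-A(u)}du}{P(X\ge t)} .$$
The Kaplan–Meier, Nelson–Aalen and empirical estimators are uniformly consistent on $[0,t_0]$, and $h$ has bounded variation. Hence the plug-in estimate of $\psi$ is uniformly consistent. Theorem 3 applies to the studentized differences if the limiting variances are positive.

## 4 Discussion

For pairwise comparisons, strong finite-sample control and the correct joint limit distribution can be had in one resampling loop. The finite-sample guarantee concerns pairs with equal distributions. It cannot be extended to all pairs with equal means without restricting the distributions [2].

The results are theoretical, and we have not run simulations. The choice (5) is made for the proofs, and we do not claim that the exponents in Assumption 2 are sharp. In small samples, (5) spends much of the data on the pilot and rarely declares a pair separated. The procedure then acts like a rank test, so the combination in Remark 1 is advisable under heteroscedasticity. Theorem 1 allows any other fixed choice of $m$ and $\lambda$. The outcome also depends on which observations form the pilot and, for vectors, on the order used for sorting.

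Finally, the construction uses the fact that ranks within a block are uniformly distributed. It does not cover hypotheses about different, dependent endpoints measured on the same subjects.

## A Proofs

We write $Q_G$ for the quantile function of a distribution function $G$, and $\|\cdot\|_2$ for the $L^2$-norm on $(0,1)$. "Empirical distribution function" is abbreviated to e.d.f. The constant $C$ depends only on $K$ and $\tau$ and may change from line to line. We put
$$\bar p_I(t):=P\big(\max_{\ell\in I}T^1_\ell\ge t\mid\text{data}\big).$$
Besides Bernstein's inequality, we use four known results.

- **(F1)** [12] In a sample of size $s$, drawn with or without replacement, the number of marked items differs from its mean by more than $x\sqrt s$ with probability at most $2e^{-2x^2}$.
- **(F2)** [16] The e.d.f. of $s$ i.i.d. observations is farther than $x/\sqrt s$ from their distribution function, in supremum norm, with probability at most $2e^{-2x^2}$.
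- **(F3)** [14] The e.d.f. $H_s$ of $s$ independent uniforms can be coupled with a Brownian bridge $\mathbb B$ such that, for universal positive constants $C_1,C_2,C_3$ and all $x>0$,
$$P\Big(\sup_u|\sqrt s(H_s(u)-u)-\mathbb B(u)|>\frac{C_1\log s+x}{\sqrt s}\Big)\le C_2e^{-C_3x}.$$
- **(F4)** [4] The maximum of $r$ jointly Gaussian standard normal variables lies in a given interval of length $h$ with probability at most $h(\sqrt{2\log r}+2)$.

**Lemma 1.** *Let $\omega$ be a label sequence for the pair $(i,j)$.*

*(a) If $\omega$ is uniformly distributed, it is separated with probability at most $4Me^{-2\lambda^2}$. Moreover, for every fixed square-integrable $f$,*
$$E\|S(\omega,f)\|^2\le2(\nu_i^{-1}+\nu_j^{-1})\|f\|_2^2 .$$

*(b) Let two samples have label sequence $\omega$ and pooled e.d.f. $H$. The difference of their e.d.f.s is $D_\omega\circ H$, and the difference of their means is $S(\omega,Q_H)$.*

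*(c) If $\omega$ is mixed and $n/2\le\nu_i,\nu_j\le Kn$, then*
$$|D_\omega(v)-D_\omega(u)|\le C\lambda\sqrt{|v-u|/n}\qquad\text{for all }u,v\in[0,1].$$

*(d) Let $G$ and $H$ be supported in a common interval of length $2R$, with $\|G-H\|_\infty\le\delta$. Their means differ by at most $2R\delta$. Their standard deviations differ by at most $\|Q_G-Q_H\|_2\le2R\sqrt\delta$. Under the conditions of (c),*
$$|S(\omega,Q_G)-S(\omega,Q_H)|\le CR\lambda\sqrt{\delta/n}.$$

*Proof.* (a) Apply (F1) to the at most $2M$ dyadic intervals. For the second claim, write $S(\omega,f)=\sum_rc_rf_r$, where $f_r$ is the average of $f$ over $((r-1)/M,r/M]$. The $c_r$ are exchangeable, their sum is zero, and $\sum_rc_r^2=\nu_i^{-1}+\nu_j^{-1}$. Hence
$$E\|S(\omega,f)\|^2=\frac{\nu_i^{-1}+\nu_j^{-1}}{M-1}\sum_r\|f_r-\bar f\|^2\le\frac M{M-1}(\nu_i^{-1}+\nu_j^{-1})\|f\|_2^2 ,$$
where $\bar f$ is the mean of the $f_r$.

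(b) The observations not exceeding $x$ occupy the first $MH(x)$ positions. On $((r-1)/M,r/M]$, the function $Q_H$ equals the $r$-th smallest observation. Both claims follow, however ties are broken.

(c) We have $c_r=\frac M{\nu_i\nu_j}(\mathbb 1\{\omega_r=i\}-\nu_i/M)$. An interval of $h$ consecutive positions is a disjoint union of dyadic intervals, with at most two of each length. The square roots of these lengths sum to at most $2\sqrt h/(1-2^{-1/2})\le7\sqrt h$. For multiples $u<v$ of $1/M$, (1) therefore gives
$$|D_\omega(v)-D_\omega(u)|\le7\lambda\frac{M^{3/2}}{\nu_i\nu_j}\sqrt{v-u}.$$
By linearity, the same bound holds within one cell of the grid. A general interval consists of one grid interval and at most two parts of cells.

(d) We have $\int|Q_G-Q_H|=\int|G-H|\le2R\delta$ and $|Q_G-Q_H|\le2R$. This gives the bounds on the means and on $\|Q_G-Q_H\|_2$. Centering does not increase the $L^2$-norm, which gives the bound on the standard deviations. If the common interval is $[x_0,x_0+2R]$, then $Q_G(u)=x_0+\int_{x_0}^{x_0+2R}\mathbb 1\{G(x)<u\}\,dx$. Fubini's theorem and $D_\omega(0)=D_\omega(1)=0$ yield
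$$S(\omega,Q_G)=-\int_{x_0}^{x_0+2R}D_\omega(G(x))\,dx .$$
The same holds for $H$, and (c) completes the proof. ∎

### Proof of Theorem 1

Assume $\mathcal T\neq\emptyset$ and condition on all pilot samples, including their tie-breakers. This fixes the functions $V_\ell$.

Consider the orderings of the main observations within the blocks. By Assumption 1, their joint conditional distribution is invariant under a product of symmetric groups, which acts transitively on the possible orderings. So this distribution is uniform. The within-block orderings of the $U^b_{it}$ have the same distribution, and these orderings determine all label sequences with $\ell\in\mathcal T$. Consequently
$$V^0:=\max_{\ell\in\mathcal T}V_\ell(\omega_\ell),\qquad V^b:=\max_{\ell\in\mathcal T}V_\ell(\omega^b_\ell),\quad b=1,\dots,B,$$
are conditionally i.i.d. with values in $(-\infty,\infty]$. Thus
$$p^\circ:=\frac{1+\#\{b\ge1:V^b\ge V^0\}}{B+1}$$
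satisfies $P(p^\circ\le\alpha)\le\alpha$.

We claim that
$$p_{\mathcal T}\big(\max_{\ell\in\mathcal T}T_\ell\big)\ge p^\circ .\tag{7}$$
If $\omega_\ell$ is mixed for all $\ell\in\mathcal T$, then $T_\ell=V_\ell(\omega_\ell)$ and $T^b_\ell=V_\ell(\omega^b_\ell)$ on $\mathcal T$, and (7) is an equality. Otherwise $V^0=\infty$. Every $b$ counted in $p^\circ$ then has a separated $\omega^b_\ell$ for some $\ell\in\mathcal T$. By the first line of (2), this $b$ is also counted on the left of (7). This proves the claim.

For every $\ell\in\mathcal T$, we now have $p_\ell\ge p^{\rm sd}_\ell\ge p_{\mathcal T}(\max_{\ell'\in\mathcal T}T_{\ell'})\ge p^\circ$. Part (a) follows.

For (b), break the ties in $p^\circ$ by the same uniforms as in (3). All of the above inequalities persist, and $p^\circ$ is now uniform on $\{1/(B+1),\dots,1\}$. If $\mathcal T=\mathcal E$ and all $\omega_\ell$ are mixed, then $\min_\ell p_\ell=\min_\ell p^{\rm sd}_\ell=p^\circ$. By Lemma 1(a), some $\omega_\ell$ is separated with probability at most $8Le^{-2\lambda^2}\max_in_i$. ∎

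### Proof of Theorem 2

Put $R:=2\tau$ under Assumption 2.3(a), and $R:=8\tau\log(kn)$ under Assumption 2.3(b). In both cases,
$$\gamma:=n^{-1/7}\qquad\text{satisfies}\qquad\varepsilon:=R^2\lambda^2\gamma\to0 .$$
For large $n$ we thus have $\lambda\le n^{1/14}$, and hence
$$\lambda/\sqrt m\le\gamma^2,\qquad m/n\le2\gamma^2,\qquad\nu_i\ge n/2\ge m .$$
Since $e^{-2\lambda^2}=(kn)^{-4}$, a union of $Ck^2n$ events of probability at most $Ce^{-2\lambda^2}$ has probability at most $Cn^{-3}$. This covers the union bounds over groups and pairs below.

We repeatedly use the following elementary fact.

$(*)$ Let $|x-\tilde x|\le CR\lambda\gamma$, $|\tilde x|\le CR\lambda$ and $|y-\tilde y|\le CR\gamma$, with $y,\tilde y\ge1/C$. Then $|x|/y$ and $|\tilde x|/\tilde y$ differ by at most $CR^2\lambda\gamma=C\varepsilon/\lambda$.

When we apply $(*)$ to a studentized statistic, its numerator and denominator are both multiplied by $\sqrt n$.

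**Step 0: Preparations.** Clip the observations of group $i$ to $[\mu_i-R/2,\mu_i+R/2]$. Under 2.3(a), nothing changes. Under 2.3(b), the data change with probability at most $2Kkn(kn)^{-4}$. Moreover, $E(|X_{i1}-\mu_i|-R/2)_+^2\le4\tau^2(kn)^{-4}$, so means and standard deviations change by at most $Cn^{-2}$. We may therefore assume that each $F_i$ is supported in an interval of length $R$, that $\sigma_i\ge3/4$, and that $|\mu_i-\mu_j|\le Cn^{-2}$ for the originally true hypotheses.

Let $F_i^{\rm p}$, $F_i^{\rm m}$ and $\widehat F_i$ be the e.d.f.s of the pilot, main and whole sample of group $i$. By (F2), with probability tending to one, each of them is within $\lambda/\sqrt s$ of $F_i$, where $s$ is the respective sample size. In Steps 1–3 we fix data in this event.

By Lemma 1(d), the empirical standard deviations satisfy $|\widehat\sigma_i-\sigma_i|\le CR\gamma$. So $1/2\le\widehat\sigma_i\le R$ for large $n$. Also,
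$$\|\widehat F_i-F^{\rm m}_i\|_\infty=\frac m{n_i}\|F^{\rm p}_i-F^{\rm m}_i\|_\infty\le\frac{2\lambda\sqrt m}n\le\frac{C\lambda\gamma}{\sqrt n}.$$
The means of the whole and the main sample therefore satisfy
$$\sqrt n\,|\bar X_i-\bar X_i^{\rm m}|\le CR\lambda\gamma .\tag{8}$$

Next, let $G$ be supported in an interval of length $R$, with mean $\mu_G$ and standard deviation $\sigma_G>0$. For independent uniforms $U_1,\dots,U_s$ with e.d.f. $H_s$,
$$\frac1{\sqrt s}\sum_{t=1}^s\big(Q_G(U_t)-\mu_G\big)=-\int\sqrt s\,\big(H_s(G(x))-G(x)\big)\,dx .$$
The variable $-\int\mathbb B(G(x))\,dx$ is $\mathcal N(0,\sigma_G^2)$. For $n/2\le s\le Kn$, (F3) with $x=2\lambda^2/C_3$ thus provides a standard normal $N$ such that
$$\Big|\frac1{\sqrt s}\sum_{t=1}^s\big(Q_G(U_t)-\mu_G\big)-\sigma_GN\Big|\le\frac{CR\lambda^2}{\sqrt n}\le CR\lambda\gamma,\qquad|N|\le2\lambda,\tag{9}$$
outside an event of probability at most $Ce^{-2\lambda^2}$.

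**Step 1: The observed statistics.** If $\omega_\ell$ is separated, then $T_\ell=W_\ell$. Let $\omega_\ell$ be mixed. By Lemma 1(b) and (c),
$$\|F_i^{\rm m}-F_j^{\rm m}\|_\infty\le C\lambda/\sqrt n<1 .$$
So the supporting intervals of the two groups intersect, and both lie in one interval of length $2R$. Furthermore, all pilot, main and whole-sample e.d.f.s of the two groups, and all their mixtures, are within $C\gamma^2$ of each other.

The function $a_\ell$ is the quantile function of the pooled pilot sample minus a constant, and constants do not affect $S$. Lemma 1(b) and (d) give
$$\sqrt n\,\big|S(\omega_\ell,a_\ell)-(\bar X^{\rm m}_i-\bar X^{\rm m}_j)\big|\le CR\lambda\gamma,\qquad\sqrt n\,|\bar X^{\rm m}_i-\bar X^{\rm m}_j|\le CR\lambda .$$
By (8), both bounds remain true for $\bar X_i-\bar X_j$.

By Lemma 1(d), $\Gamma(a_\ell)^{1/2}$ is within $CR\gamma$ of both $\widehat\sigma_i$ and $\widehat\sigma_j$. Replacing $n_i,n_j$ by $\nu_i,\nu_j$ changes a scaled denominator by at most $CRm/n\le CR\gamma$. Hence the scaled denominator of $V_\ell$ is within $CR\gamma$ of $(n\widehat\Sigma_\ell)^{1/2}\ge1/(2\sqrt K)$. Now $(*)$ gives
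$$\max_{\ell\in\mathcal E}|T_\ell-W_\ell|\le C\varepsilon/\lambda .\tag{10}$$

**Step 2: The resampled statistics.** Consider the draw $b=1$. Apply (9) with $G=\widehat F_i$ and $s=\nu_i$, independently for each group. This gives independent standard normal variables $N_i$. With $Z_i:=\widehat\sigma_iN_i/\sqrt{n_i}$, we have for all $i$
$$\sqrt n\,|Y_i^1-Z_i|\le CR\lambda\gamma,\qquad\sqrt n\,|Z_i|\le CR\lambda ,\tag{11}$$
outside an event of conditional probability at most $Cn^{-3}$. By Lemma 1(a) and (F2), we may also assume that all $\omega^1_\ell$ are mixed, and that the e.d.f. of the uniforms of each group is within $C\gamma^2$ of the identity.

Let $\ell=(i,j)$ be a pair with $\omega_\ell$ mixed. Apply the single nondecreasing function $Q_{\widehat F_i}$ to the uniforms of both groups $i$ and $j$. The two resulting samples have label sequence $\omega^1_\ell$, if ties are broken by the uniforms. Their pooled e.d.f. is within $C\gamma^2$ of $\widehat F_i$, and hence within $C\gamma^2$ of the pooled pilot e.d.f. By Lemma 1(b) and (d),
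$$\sqrt n\,\Big|S(\omega^1_\ell,a_\ell)-Y_i^1+\frac1{\nu_j}\sum_t\widehat a_i(U^1_{jt})\Big|\le CR\lambda\gamma .$$

The variables $(\widehat a_i-\widehat a_j)(U^1_{jt})$ are i.i.d., centered and bounded by $2R$. By Lemma 1(d), their standard deviation is at most $CR\gamma$. Bernstein's inequality shows that, with probability at least $1-2e^{-2\lambda^2}$,
$$\sqrt n\,\Big|\frac1{\nu_j}\sum_t\widehat a_i(U^1_{jt})-Y_j^1\Big|\le C\Big(R\gamma\lambda+\frac{R\lambda^2}{\sqrt n}\Big)\le CR\lambda\gamma .$$

So the scaled numerator of $T^1_\ell$ is within $CR\lambda\gamma$ of $\sqrt n(Y^1_i-Y^1_j)$. If $\omega_\ell$ is separated, this holds by definition. The denominators of both kinds are within $CR\gamma$ of $(n\widehat\Sigma_\ell)^{1/2}$ after scaling, as in Step 1. By (11) and $(*)$,
$$\max_{\ell\in\mathcal E}\big|T^1_\ell-|Z_i-Z_j|/\widehat\Sigma_\ell^{1/2}\big|\le C\varepsilon/\lambda\tag{12}$$
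with conditional probability at least $1-Cn^{-3}$.

**Step 3: The p-values.** Given the data, the variables $\pm(Z_i-Z_j)/\widehat\Sigma_\ell^{1/2}$ are jointly Gaussian and standard normal, and there are at most $k^2$ of them. By (F4), every $q_I$ is Lipschitz with constant $C\lambda$. So (10) and (12) give
$$\max_{I}\Big|\bar p_I\big(\max_{\ell\in I}T_\ell\big)-q_I\big(\max_{\ell\in I}W_\ell\big)\Big|+\max_\ell\big|\bar p_{\mathcal E}(T_\ell)-q_\ell\big|\le C\varepsilon+Cn^{-3}.$$

Formula (4) also holds with $\bar p$ in place of $p$. It therefore remains to compare $p_I(t)$ with $\bar p_I(t)$ at no more than $2L$ arguments $(I,t)$, all of which are determined by the data. By Hoeffding's inequality, the largest of these differences exceeds $x+1/(B+1)$ with probability at most $4Le^{-2Bx^2}$. By Assumption 2.4, this tends to zero for each $x>0$. This proves (6).

**Step 4: Error control.** Let $\mathcal T\ne\emptyset$ be the set of true hypotheses. Apply (9) with $G=F_i$ and $s=n_i$ to the original samples, and denote the resulting independent normal variables again by $N_i$. Put
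$$\xi_\ell:=\frac{|\sigma_iN_i/\sqrt{n_i}-\sigma_jN_j/\sqrt{n_j}|}{(\sigma_i^2/n_i+\sigma_j^2/n_j)^{1/2}},$$
and let $\bar G$ be the continuous survival function of $\max_{\ell\in\mathcal T}\xi_\ell$.

By $(*)$, we have $\max_{\ell\in\mathcal T}|W_\ell-\xi_\ell|\le C\varepsilon/\lambda$ with probability tending to one. Also by $(*)$, replacing $\widehat\sigma_i$ by $\sigma_i$ in the definition of $q_{\mathcal T}$ changes each quotient by at most $C\varepsilon/\lambda$, as long as the underlying standard normal variables are bounded by $2\lambda$. Using (F4) again, we obtain
$$q_{\mathcal T}\big(\max_{\ell\in\mathcal T}W_\ell\big)=\bar G\big(\max_{\ell\in\mathcal T}\xi_\ell\big)+o_P(1).$$
So the left side is asymptotically uniform on $(0,1)$. Finally,
$$\min_{\ell\in\mathcal T}q_\ell\ \ge\ \min_{\ell\in\mathcal T}q^{\rm sd}_\ell\ \ge\ q_{\mathcal T}\big(\max_{\ell\in\mathcal T}W_\ell\big),\tag{13}$$
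with equality throughout if $\mathcal T=\mathcal E$. Together with (6), this proves the remaining claims. ∎

### Proof of Theorem 3

Let $\zeta_{it}$ be the tie-breaker of $X_{it}$, and put
$$U^0_{it}:=F_i(X_{it}-)+\zeta_{it}\big(F_i(X_{it})-F_i(X_{it}-)\big).$$
These variables are independent and uniform, and $X_{it}=Q_{F_i}(U^0_{it})$ almost surely. Among groups with the same distribution, they are almost surely ordered like the observations. Put $g_i:=\psi_{F_i}\circ Q_{F_i}$. Let $\bar g_i^{\,0}$ be the average of $g_i(U^0_{it})$ over the main sample, and let $\bar g_i^{\,1}$ be the average of $g_i(U^1_{it})$.

**Step 1: The scores.** The argument in this step is classical; see [11]. For a square-integrable $g$ and the order statistics of $s$ independent uniforms, put $g^{[s]}(u):=g(U_{(\lceil su\rceil)})$. The map $g\mapsto g^{[s]}$ is linear, and $E\|g^{[s]}\|_2^2=\|g\|_2^2$. If $g$ is continuous on $[0,1]$, then $E\|g^{[s]}-g\|_2^2\to0$ by the Glivenko–Cantelli theorem and bounded convergence. By density, this holds for every square-integrable $g$.

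The score function $a$ of a sample of size $s$ from $F_i$ satisfies
$$\|a-g_i^{[s]}\|_2^2=\frac1s\sum_t\|\widehat\psi_t-\psi_{F_i}(X_t)\|^2 .$$
Assumption 3.1 therefore gives
$$\|\widehat a_i-g_i\|_2\xrightarrow P0,\qquad\text{and}\qquad\|a_\ell-g_i\|_2\xrightarrow P0\quad\text{if }F_i=F_j .\tag{14}$$
In particular, $\widehat\Gamma_i\to\Gamma_i$ in probability, and so does $\Gamma(a_\ell)$ if $F_i=F_j$.

**Step 2: The statistics.** By Lemma 1(a), with probability tending to one, all $\omega^1_\ell$ are mixed, and so are all $\omega_\ell$ with $F_i=F_j$. If $F_i\ne F_j$, the distance between the main-sample e.d.f.s has a positive limit. Since $\lambda/\sqrt n\to0$, Lemma 1(b) and (c) show that $\omega_\ell$ is then separated with probability tending to one.

Let $F_i=F_j$ and $b\in\{0,1\}$, and write $\omega^0_\ell:=\omega_\ell$. Form $g_i^{[M]}$ from the pooled order statistics of the $M$ uniforms that define $\omega^b_\ell$. Then
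$$S(\omega^b_\ell,g_i^{[M]})=\bar g_i^{\,b}-\bar g_j^{\,b}.$$
The sequence $\omega^b_\ell$ is uniform, and it is independent of these order statistics and the pilot samples jointly. Apply Lemma 1(a) conditionally, with $f=a_\ell-g_i^{[M]}$. Since $\|f\|_2\to0$ in probability by Step 1,
$$\sqrt n\,S(\omega^b_\ell,a_\ell)=\sqrt n\,(\bar g_i^{\,b}-\bar g_j^{\,b})+o_P(1).\tag{15}$$

Leaving out the pilot changes the average of the $g_i(U^0_{it})$ by $O_P(\sqrt m/n)=o_P(n^{-1/2})$. For $b=0$, the right side of (15) is therefore $\sqrt n(\widehat\mu_i-\widehat\mu_j)+o_P(1)$, which converges in distribution. Scale invariance and continuity of $w$ give $T_\ell-W_\ell\to0$ in probability. If $F_i\ne F_j$, then $T_\ell=W_\ell$ with probability tending to one.

For the bootstrap means, (14) gives
$$E\big(n\|Y_i^1-\bar g_i^{\,1}\|^2\mid\text{data}\big)=\frac n{\nu_i}\|\widehat a_i-g_i\|_2^2\xrightarrow P0 .$$
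Combining this with (15), we obtain for every $\ell\in\mathcal E$
$$T^1_\ell=w\big(\sqrt n(\bar g_i^{\,1}-\bar g_j^{\,1}),\Sigma_\ell\big)+o_P(1).\tag{16}$$

**Step 3: The p-values.** The leading terms in (16) are independent of the data. They converge jointly in distribution to $(w(Z_i^\infty-Z_j^\infty,\Sigma_\ell))_{\ell\in\mathcal E}$, where the $Z_i^\infty\sim\mathcal N_d(0,\Gamma_i/\kappa_i)$ are independent. Let $\bar G_I$ be the survival function of the maximum of these limits over $I$. By Assumption 3.2 it is continuous, and hence uniformly continuous.

By (16), Markov's inequality and Pólya's theorem, $\sup_t|\bar p_I(t)-\bar G_I(t)|\to0$ in probability. The same holds for $p_I$, by (F2) and $B\to\infty$. It also holds for $q_I$, because $\widehat\Gamma_i\to\Gamma_i$ in probability. There are finitely many sets $I$, and $T_\ell-W_\ell\to0$ in probability, so (6) follows.

If the set $\mathcal T$ of true hypotheses is nonempty, $\max_{\ell\in\mathcal T}W_\ell$ converges in distribution to the law with survival function $\bar G_{\mathcal T}$. Hence $q_{\mathcal T}(\max_{\ell\in\mathcal T}W_\ell)$ is asymptotically uniform, and (13) gives the claims on the FWER.

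Finally, the left side of (6) is a function of the observations and of independent auxiliary variables whose distribution does not depend on the model. Its convergence to zero in probability therefore carries over to every contiguous sequence. ∎
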